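# Joint Estimation of Multiple Graphical Models Below the Quadratic Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entrywise estimation of $K$ precision matrices of dimension $p$ and column sparsity $d$, with $n$ observations per class. Yang, Gan, Narisetty and Liang (2021) proved that a local mode of their GemBag posterior has $\ell_\infty$ error of order $\sqrt{(\log p)/n}$ when $n\gtrsim\max(d^2,K)\log p$. For one well-conditioned graph, the requirement $d^2\log p$ is known to be necessary. We show that joint estimation reduces it, and we determine by how much. Let $L=\log(pK)$. If each edge has comparable strength in a constant fraction of the classes, a polynomial-time estimator attains error $\sqrt{L/n}$ once
$$n\gtrsim d^2\Big(\frac1K+\frac L{K^2}\Big)+d\log^3(nK),$$
and the first term is necessary. The signs of an edge may differ across classes, and no minimal signal strength, incoherence or matrix $\ell_1$ norm bound is assumed. The result follows from an adaptive bound for general bi-level sparsity patterns. Matching lower bounds identify the minimax rates in the $\ell_\infty$ norm and in its class-averaged version.

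**Keywords:** graphical models, joint estimation, bi-level sparsity, entrywise error, minimax rates

## 1. Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. When the same variables are measured in several related classes, one expects many edges to recur, although their signs and strengths may change. Joint estimators based on this expectation include those of Guo et al. (2011), Danaher et al. (2014), Lee and Liu (2015) and Cai et al. (2016).

Yang et al. (2021) introduced GemBag, a hierarchical spike-and-slab model with sparsity both across and within groups of entries. Their Theorem 1 shows that its objective has a local minimizer with
$$\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty<C_5\sqrt{\frac{\log p}{n}}\qquad\text{when}\qquad n\ge M_0^2\max(d^2,K)\log p. \tag{1}$$
The constants depend on maximum absolute row sums of the covariance matrices and of inverse restricted Hessians. Bounded eigenvalues alone do not control these quantities.

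The sample size in (1) does not decrease with $K$. For a single graph with bounded eigenvalues, Ren et al. (2015) established the optimal rate
$$\sqrt{\frac{\log p}{n}}+\frac{d\log p}{n}. \tag{2}$$
Thus estimating the classes separately already achieves the rate in (1) when $n\gtrsim d^2\log p$. Whether several classes can overcome this barrier is a question about the second term of (2).

In this paper we find the counterpart of that term for multiple graphs. When edge strengths are balanced across classes, it is
$$\frac dn\Big(\sqrt{\frac LK}+\frac LK\Big),\qquad L=\log(pK).$$
The quadratic part of the sample size therefore falls by a factor of order $\min(K^2,KL)$, and the whole requirement is nearly linear in $d$ when $K\ge d$. Our estimator adapts to the amount of sharing and retains the single-graph rate when there is none. It is a screening-and-refitting procedure, and we make no new claim about the GemBag posterior mode itself.

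Section 2 defines the estimator. Section 3 states the guarantees and compares them with earlier work, and Section 4 treats computation. Proofs are in the appendices.

### Notations

Class $k$ provides $n$ independent copies of a centered vector $Y_k\in\mathbb R^p$ with covariance $\Sigma_k=(\Theta_k^0)^{-1}$. The classes are independent, and $n,p\ge3$. We write $[p]=\{1,\dots,p\}$, $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm. For a collection $\boldsymbol A$ of $K$ matrices, put
$$\|\boldsymbol A\|_\infty=\max_{k,i,j}|a_{k,ij}|,\qquad \|\boldsymbol A\|_{\rm av}=\max_{i,j}\frac1K\sum_{k=1}^K|a_{k,ij}|.$$
Let $d$ be the largest number of nonzero entries in a column of any $\Theta^0_k$. The group at $(i,j)$ is $\boldsymbol\theta^0_{ij}=(\theta^0_{1,ij},\dots,\theta^0_{K,ij})$, and $m_{ij}$ is its number of nonzero coordinates. The degree of the union graph is $s=\max_i|\{j\ne i:m_{ij}>0\}|$. Set $\Psi(0)=0$ and
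$$\Psi(m)=L+m\log\Big(1+\frac{\sqrt{KL}}m\Big),\qquad 1\le m\le K.$$
This function is increasing, $\Psi(m)\le3mL$, and $\Psi(K)\asymp L+\sqrt{KL}$. The constants $c,C>0$ may change from line to line.

## 2. Group Estimation by Bi-level Screening

The construction uses a bound $M>1$ on the eigenvalues of $\Theta_k^0$ and $\Sigma_k$, a confidence exponent $\kappa_0>0$, and the constants $c_1,C_1$ of Lemma 7.

### 2.1 Restricted Columns

For $i\in A\subseteq[p]$, let $u_{k,i}(A)$ be the vector $((\Sigma_k)_{AA})^{-1}e_i$, padded with zeros outside $A$. Its residual and approximation error are
$$g_{k,i}(A)=e_i-\Sigma_ku_{k,i}(A),\qquad v_{k,i}(A)=\min_{\operatorname{supp}(x)\subseteq A}(\Theta_k^0e_i-x)^\top\Sigma_k(\Theta_k^0e_i-x).$$
By Lemma 6, for $j\in A$ the $j$-th coordinate of $u_{k,i}(A)$ is within $\sqrt{v_{k,i}(A)v_{k,j}(A)}$ of $\theta^0_{k,ij}$. We therefore seek sets with small approximation error. They may contain many non-neighbors and may omit weak edges.

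### 2.2 Nearly Unbiased Estimation

Inverting a sample covariance matrix on $A$ creates a bias of order $|A|/n$, even for Gaussian data. This is too large for our purpose. We instead evaluate a Neumann series with independent batches, a device used by Agarwal et al. (2017) and, in a related form, by Kong and Valiant (2018).

Put
$$T=\lceil4M^2\log(nK)\rceil,\qquad b=\Big\lfloor\frac{c_1n}{T^3}\Big\rfloor,\qquad h_t=T-t+1,\qquad w_t=\frac1{2T}+\frac1{4h_t^2}.$$
Since $\sum_{t=1}^Tw_t<1$, any $N$ observations contain disjoint batches of sizes $\lfloor w_tN\rfloor$, $t\in[T]$. We call this a *graded split*.

Given $N$ observations from one class, let $S_t$ be the sample second-moment matrix of batch $t$ in a graded split. Starting at $u^{(0)}=0\in\mathbb R^A$, compute
$$u^{(t)}=\Pi\Big\{u^{(t-1)}+\frac1M\big(e_i-(S_t)_{AA}u^{(t-1)}\big)\Big\},\qquad \hat u=u^{(T)}, \tag{3}$$
where $\Pi$ projects onto the centered Euclidean ball of radius $2M$. Pad $\hat u$ with zeros. With $S'$ computed from $N$ further observations, estimate the residual by
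$$\hat g_l=-(S'\hat u)_l\ \text{ clipped to }[-2M^2-1,\,2M^2+1],\qquad l\notin A. \tag{4}$$

### 2.3 Screening

A *screening* takes a node $i$, a set of classes $\mathcal K$, an initial set $A_0\ni i$, and $\lfloor n/3\rfloor$ observations per class. It makes a graded split of these observations and runs $T$ rounds.

In round $t$, cut batch $t$ of each class into six pieces of the largest possible common size $N_t$. Use them to compute three independent copies of (4) with $A=A_{t-1}$. Divide by $\sigma_t=C_1/\sqrt{N_t}$ and call the results $Z^{(1)}_{k,l},Z^{(2)}_{k,l},Z^{(3)}_{k,l}$. Each $l\notin A_{t-1}$ receives the score
$$Q_l=\max_{r\in[K]}\Big\{\sum_{k\in\mathcal K}Z^{(1)}_{k,l}Z^{(2)}_{k,l}\,\mathbf 1\{|Z^{(3)}_{k,l}|\ge\lambda_r\}-12(\kappa_0+4)h_t\Psi(r)\Big\}, \tag{5}$$
where
$$\lambda_r=4\sqrt{\log(1+\sqrt{KL}/r)}\ \ \text{if }r<\sqrt{KL},\qquad \lambda_r=0\ \ \text{otherwise}.$$
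Form $A_t$ by adding the $b$ indices with the highest scores, or all remaining indices if fewer than $b$ remain. The output is $A_T$.

The score adapts the thresholded quadratic statistics of Collier et al. (2017) and Liu et al. (2021), whose sequence-model rates have the shape of $\Psi$; see also Butucea et al. (2023) on group selection. Using three independent copies avoids estimating the noise distribution. The maximum over $r$ adapts to the number of classes that carry the edge.

### 2.4 The Estimator

Divide each class into three parts of size $\lfloor n/3\rfloor$, one for each stage.

1. **Group level.** For each $i$, screen with $\mathcal K=[K]$ and $A_0=\{i\}$. Call the output $\hat A_i$.
2. **Class level.** For each $(k,i)$, screen with $\mathcal K=\{k\}$ and $A_0=\hat A_i$. Call the output $\hat A_{k,i}$.
3. **Refitting.** For each $k$ and $i\le j$, run (3) with $A=\hat A_{k,i}\cup\hat A_{k,j}$ and set $\hat\theta_{k,ij}=\hat\theta_{k,ji}=\hat u_j$.

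Screening and refitting on separate samples follows Wasserman and Roeder (2009). Taking the union of two selected sets is the double selection idea of Belloni et al. (2014).

## 3. Theoretical Guarantees

### 3.1 Conditions

We assume one of two tail conditions and an eigenvalue condition, for every $k$.

**(A.1) Exponential tails.** $\mathbb E\exp\{(x^\top Y_k)^2/U^2\}\le2$ for every unit vector $x$.

**(A.2) Polynomial tails.** $pK\le n^\kappa$, and $\mathbb E|x^\top Y_k|^q\le U$ for every unit vector $x$, where $q>8+8\kappa$.

**(A.3) Eigenvalues.** $1/M\le\lambda_{\min}(\Theta_k^0)\le\lambda_{\max}(\Theta_k^0)\le M$.

For Gaussian graphical models, (A.3) implies (A.1), so it is the only condition needed. For other distributions, our tail conditions are stronger than the coordinatewise ones of Yang et al. (2021). Appendix B.4 shows that coordinatewise conditions together with (A.3) would not suffice. Constants in the upper bounds depend only on $M,U,\kappa_0$ and, under (A.2), on $q,\kappa$.

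### 3.2 Estimation Accuracy

Two quantities describe how the classes share their edges. For $\mu\ge1$, define
$$H=\max_i\sum_{j\ne i}\Psi(m_{ij}),\qquad d_\mu=\max_{k,i}\big|\{j\ne i:\ \mu(\theta^0_{k,ij})^2>\|\boldsymbol\theta^0_{ij}\|^2\}\big|.$$
Thus $d_\mu$ counts the entries of a column that carry more than a fraction $1/\mu$ of the squared norm of their group. The estimator does not use $d$, $s$, $H$ or $d_\mu$.

**Theorem 1.** *Suppose that (A.3) and one of (A.1), (A.2) hold. There are constants $C_0,C$ such that, if $n\ge C_0d\log^3(nK)$, the following statements hold with probability at least $1-2(pK)^{-\kappa_0}-\delta$. Here $\delta=0$ under (A.1) and $\delta=C/n$ under (A.2).*

*(i) For arbitrary sparsity patterns,*
$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C\Big(\sqrt{\frac Ln}+\frac{dL}n\Big).$$

*(ii) If also $n\ge C_0s\log^3(nK)$, then*
$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C\Big(\sqrt{\frac Ln}+\frac1n\inf_{\mu\ge1}\Big\{d_\mu L+\frac H\mu\Big\}\Big), \tag{6}$$
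$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_{\rm av}\le C\Big(\sqrt{\frac{K+L}{nK}}+\frac H{nK}\Big). \tag{7}$$

The proof is in Appendix A.1. The sample size in (1), with $M_0$ large, implies $n\ge C_0d\log^3(nK)$. The probability bound accompanying (1) is informative only when $K$ is at most a power of $p$, and then $L\asymp\log p$. Part (i) therefore recovers the rate in (1) without its row-sum constants. Part (ii) contains the gain from joint estimation, which is simplest to read in the following case.

**Corollary 2.** *Suppose that the tail and eigenvalue conditions hold and that, for a fixed $\rho\in(0,1]$,*
$$\|\boldsymbol\theta^0_{ij}\|^2\ge\rho K\max_k(\theta^0_{k,ij})^2\qquad\text{for all }i\ne j. \tag{8}$$
*Let the constants also depend on $\rho$. If $n\ge C_0d\log^3(nK)$, then with the probability in Theorem 1,*
$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C\Big\{\sqrt{\frac Ln}+\frac dn\Big(\sqrt{\frac LK}+\frac LK\Big)\Big\}.$$
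*In particular, the error is $O(\sqrt{L/n})$ if in addition $n\ge d^2(1/K+L/K^2)$.*

**Proof.** By (8), every nonzero off-diagonal group has $m_{ij}\ge\rho K$. Since $\sum_jm_{ij}\le Kd$, we get $s\le d/\rho$ and $H\le d(L+\sqrt{KL})/\rho$. Apply (6) with $\mu=\max(1,\rho K)$, for which $d_\mu=0$. ∎

Condition (8) allows arbitrarily weak edges, arbitrary signs, and edges that are absent from a constant fraction of the classes. Edges specific to a few classes are covered by the term $d_\mu L$ in (6). The bound (7) requires no balance of strengths.

### 3.3 Sparsity Structure Recovery

Thresholding supplies the exact zeros that are also part of Theorem 1 of Yang et al. (2021). The next statement follows from the triangle inequality.

**Corollary 3.** *Let $\eta$ be at least the applicable $\ell_\infty$ bound above. Set to zero all off-diagonal entries of $\hat{\boldsymbol\Theta}$ of magnitude at most $\eta$. On the event of Theorem 1, the resulting estimator has $\ell_\infty$ error at most $2\eta$, has no false edges, and has the correct sign wherever $|\theta^0_{k,ij}|>2\eta$.*

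At the sample size of Corollary 2 one may take $\eta=C\sqrt{L/n}$. The guarantee for strong edges holds even when weaker edges are present.

### 3.4 Minimax Optimality

Let $s\ge1$, $0\le d_0\le s$ and $m$ be integers, and let $1\le\mu\le m\le K$. Denote by $\mathcal G=\mathcal G(s,m,\mu,d_0)$ the Gaussian models that satisfy (A.3), have union degree at most $s$, have $m_{ij}\le m$ for $i\ne j$, and have $d_\mu\le d_0$. Define
$$r_\infty=\sqrt{\frac Ln}+\frac{d_0L}n+\frac sn\min\Big\{L,\frac{\Psi(m)}\mu\Big\},\qquad r_{\rm av}=\sqrt{\frac{K+L}{nK}}+\frac{s\Psi(m)}{nK}.$$
On $\mathcal G$ we have $d\le s+1$ and $H\le s\Psi(m)$. Theorem 1 thus gives errors $O(r_\infty)$ and $O(r_{\rm av})$ whenever $n\ge Cs\log^3(nK)$. Both rates are sharp.

**Theorem 4.** *Fix $a\in(0,1)$ and $M>1$. There are $c,C>0$, depending only on $a$ and $M$, such that if*
$$p\ge\max\{C,\ s^2(pK)^a\},\qquad n\ge\max\{7\log(4K),\ s\Psi(m)/m\},$$
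*then every estimator $\check{\boldsymbol\Theta}$ satisfies*
$$\sup_{\mathcal G}\mathbb P\big(\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\ge c\min(1,r_\infty)\big)\ge\tfrac14,\qquad \sup_{\mathcal G}\mathbb P\big(\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_{\rm av}\ge c\,r_{\rm av}\big)\ge\tfrac14.$$
*If each $\check\Theta_k$ uses only the data of class $k$, the first inequality also holds with $sL/n$ in place of $r_\infty$.*

The proof is in Appendix A.2. The condition on $p$ is the analogue of the condition $p\ge d^\nu$, $\nu>2$, of Ren et al. (2015). Taking $m=\mu=K$, $d_0=0$ and $s=d-1$ shows that the term $d^2(1/K+L/K^2)$ in Corollary 2 is necessary. We do not claim that the side condition $n\gtrsim s\log^3(nK)$ is optimal.

For example, take $p=n^2$, $d\asymp n^{2/3}$ and $K\asymp n^{1/3}$ under (8). Our estimator has error $O(\sqrt{(\log n)/n})$. Every classwise estimator has worst-case error at least of order $n^{-1/3}\log n$, and (1) does not apply.

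### 3.5 Comparisons with Existing Works

The likelihood-based $\ell_\infty$ bounds of Ravikumar et al. (2011), Loh and Wainwright (2017) and Yang et al. (2021) require $n\gtrsim d^2\log p$. So does the recent shared-support analysis of Bhowal et al. (2026), which also assumes irrepresentability. The bounds of Lee and Liu (2015) and Cai et al. (2016) depend on the matrix $\ell_1$ norms of the precision matrices. They are effective when these norms are bounded, but under (A.3) the norms can be of order $\sqrt d$.

Under bounded eigenvalues, the benchmark is the rate (2) of Ren et al. (2015); see Janková and van de Geer (2017) for sub-Gaussian data. The rate in Theorem 1(i) is theirs. The new rates are those in Theorem 1(ii) and Theorem 4.

The closest work on several graphs is Ren et al. (2019). For Gaussian data with $s(K+\log p)=o(n)$, they approximate the Euclidean norm and signed sums of $K$ debiased edge statistics. They also give a sample-size lower bound for one of their tests. On the scale of the entries, their remainder is $s(K+\log p)/n$, which gives no improvement on (2) in the $\ell_\infty$ norm. In the averaged norm, their Euclidean remainder contributes $s(K+\log p)/(n\sqrt K)$. The corresponding term in (7) is at most $s(L+\sqrt{KL})/(nK)$, and we do not need $n\gg sK$.

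Li et al. (2023) reduce the second term of (2) by transfer learning, using auxiliary precision matrices that are numerically close to the target. Our results do not require such closeness.

## 4. Computation

The estimator involves no non-convex optimization and no choice among local solutions. One run of (3) takes $O(N|A|)$ arithmetic operations, and (4) takes $O(Np)$. A score takes $O(K|\mathcal K|)$ operations. All selected sets have size $O(n)$, so the total cost is $O\{Kp^2(n^2+TK)\}$.

If positive definiteness is required, $\hat\Theta_k$ can be replaced by an $\ell_\infty$-nearest matrix satisfying (A.3). This is a convex problem, and it at most doubles the $\ell_\infty$ error. The tuning constants are chosen for the proofs, and we have not studied numerical performance.

## Appendix A. Proofs of the Main Results

The proofs use Lemmas 6–8 of Appendix B.

### A.1 Proof of Theorem 1

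We first prove a general guarantee for screening. Its deterministic part follows the usual analysis of forward greedy selection (Shalev-Shwartz et al., 2010).

**Theorem 5.** *Assume (A.3), one of the tail conditions, and $b\ge1$. With probability at least $1-(pK)^{-\kappa_0}-\delta$, where $\delta$ is as in Theorem 1, all screenings in Section 2.4 have the following property. For any sets $D_k\subseteq[p]$, $k\in\mathcal K$, with $|\bigcup_kD_k|\le b/(384M^2)$,*
$$\sum_{k\in\mathcal K}v_{k,i}(A_T)\le C\Big(\frac{1+H_D}n+\mathcal E_D\Big),$$
*where*
$$R_l=\{k\in\mathcal K:l\in D_k\},\qquad H_D=\sum_l\Psi(|R_l|),\qquad \mathcal E_D=\sum_{k\in\mathcal K}\sum_{l\notin A_0\cup D_k}(\theta^0_{k,il})^2.$$

**Proof of Theorem 5.**

*Step 1. Control the scores.* Since $n\ge T^3/c_1$ and $c_1$ is small, we have $N_t\ge w_tn/40$. Hence
$$N_t\ge\frac n{80T},\qquad \sigma_t^2\le\frac{Ch_t^2}n.$$
Every set used in the three stages has at most $2+4bT\le6bT$ elements. Lemma 7 therefore applies.

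Fix a screening and a round $t$, and condition on the data used in earlier stages and rounds. Then $A=A_{t-1}$ is fixed. Write $g_k=g_{k,i}(A)$. Replace each estimation error by its modification from Lemma 7. There are at most $6TKp^2$ such errors over all screenings, so the probability that any of them changes is at most $\delta$.

For fixed $l$, the modified variables $Z^{(1)}_{k,l},Z^{(2)}_{k,l},Z^{(3)}_{k,l}$, $k\in\mathcal K$, satisfy the assumptions of Lemma 8. Their means $\nu_{k,l}$ obey
$$\sum_{k\in\mathcal K}(\sigma_t\nu_{k,l}-g_{k,l})^2\le C/n. \tag{9}$$
Apply Lemma 8 with $y=(\kappa_0+4)h_t$. Over all screenings, rounds, indices $l$ and values $r$, its total failure probability is at most
$$2p^2K(K+1)\sum_{h\ge1}(pK)^{-(\kappa_0+4)h}\le(pK)^{-\kappa_0}.$$
The rest of the proof is deterministic on the event that none of these failures occurs.

The upper bound in Lemma 8 gives $Q_l\le3\sum_k\nu_{k,l}^2$. For a nonempty $R\subseteq\mathcal K$ of size $r$, the lower bound gives
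$$\sum_{k\in R}\nu_{k,l}^2\le4r\lambda_r^2+8\{Q_l+24y\Psi(r)\}\le8Q_l+Ch_t\Psi(r),$$
because $r\lambda_r^2\le16\Psi(r)$. Combining these inequalities with (9),
$$\sigma_t^2Q_l\le6\sum_{k\in\mathcal K}g_{k,l}^2+\frac Cn,\qquad \sum_{k\in R}g_{k,l}^2\le16\sigma_t^2Q_l+\frac{Ch_t^3\Psi(|R|)}n. \tag{10}$$

*Step 2. Bound the residual that a round misses.* Let $B=A_t\setminus A_{t-1}$ and $V_t=\sum_{k\in\mathcal K}v_{k,i}(A_t)$. If $l\notin A_t$, then $|B|=b$ and $Q_l$ is at most the average score on $B$. By (10) and Lemma 6(a),
$$\sigma_t^2Q_l\le\frac{6MV_{t-1}}b+\frac Cn.$$
Insert this in the second part of (10) with $R=R_l$, and sum over $l\in(\bigcup_kD_k)\setminus A_t$. Since $g_k$ vanishes on $A_{t-1}$,
$$\sum_k\|(g_k)_{D_k\setminus B}\|^2\le\frac{96M|\bigcup_kD_k|}bV_{t-1}+\frac{Ch_t^3H_D}n\le\frac{V_{t-1}}{4M}+\frac{Ch_t^3H_D}n. \tag{11}$$

*Step 3. Show contraction.* Lemma 6(c) and $A_0\subseteq A_{t-1}$ give
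$$\sum_k\|(g_k)_{D_k}\|^2\ge\frac{V_{t-1}}{2M}-\mathcal E_D.$$
Subtracting (11) bounds $\sum_k\|(g_k)_B\|^2$ from below. Lemma 6(b) then yields
$$V_t\le\Big(1-\frac1{4M^2}\Big)V_{t-1}+\mathcal E_D+\frac{Ch_t^3H_D}n.$$
We have $V_0\le KM$ and $(1-1/(4M^2))^T\le1/(nK)$. Also $\sum_{h\ge1}h^3(1-1/(4M^2))^{h-1}$ is a finite constant. Iterating the recursion proves the claim. ∎

**Completion of the proof of Theorem 1.** Choose $C_0$ so that $b\ge384M^2d$, and so that $b\ge384M^2s$ in part (ii). Abbreviate $\hat v_{k,i}=v_{k,i}(\hat A_{k,i})$. Let $\varepsilon_{k,ij}$ be the difference between $\hat\theta_{k,ij}$ and the $j$-th coordinate of $u_{k,i}(\hat A_{k,i}\cup\hat A_{k,j})$. Since $v_{k,i}$ decreases when its set grows, Lemma 6(d) gives
$$|\hat\theta_{k,ij}-\theta^0_{k,ij}|\le|\varepsilon_{k,ij}|+\tfrac12(\hat v_{k,i}+\hat v_{k,j}). \tag{12}$$

Condition on the first two parts of the data. By Lemma 7, outside an event of probability $\delta$ the errors $\varepsilon_{k,ij}$ coincide with variables that are independent across $k$ and have sub-Gaussian norm at most $C/\sqrt n$. Apply the sub-Gaussian tail bound to these variables and Bernstein's inequality to their squares. A union bound gives, with further failure probability at most $(pK)^{-\kappa_0}$,
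$$\max_{k,i,j}|\varepsilon_{k,ij}|\le C\sqrt{\frac Ln},\qquad \max_{i,j}\sum_k\varepsilon_{k,ij}^2\le\frac{C(K+L)}n. \tag{13}$$

Apply Theorem 5 to a class-level screening, with $D_k$ the neighborhood of $i$ in graph $k$. Then $\mathcal E_D=0$ and $H_D\le3dL$, so $\hat v_{k,i}\le CdL/n$. With (12) and (13), this proves (i).

For (ii), apply Theorem 5 to the group-level screening with the same neighborhoods. Their union has at most $s$ elements, so
$$\sum_k\hat v_{k,i}\le\sum_kv_{k,i}(\hat A_i)\le\frac{C(1+H)}n. \tag{14}$$
Averaging (12) over $k$ and using (13), (14) and the Cauchy–Schwarz inequality proves (7).

Finally, fix $\mu\ge1$ and apply Theorem 5 to the class-level screening with
$$D_k=\{l\ne i:\mu(\theta^0_{k,il})^2>\|\boldsymbol\theta^0_{il}\|^2\}.$$
Here $|D_k|\le d_\mu\le d$ and $H_D\le3d_\mu L$. By Lemma 6(a) and (14),
$$\mathcal E_D\le\frac1\mu\sum_{l\notin\hat A_i}\|\boldsymbol\theta^0_{il}\|^2\le\frac M\mu\sum_{k'=1}^Kv_{k',i}(\hat A_i)\le\frac{C(1+H)}{\mu n}.$$
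Thus $\hat v_{k,i}\le C(1+d_\mu L+H/\mu)/n$ for all $\mu\ge1$ simultaneously. Equations (12) and (13) now give (6). ∎

### A.2 Proof of Theorem 4

We use Le Cam's method with a sparse mixture, as Ren et al. (2015) do for one graph. The mixture within each group is of the type used by Baraud (2002).

*Step 1. Construct alternatives.* Let $c_*\le a/6$ be a small positive constant. Choose an integer $1\le s'\le s$ and numbers $x,x_1$ with
$$0\le x\le x_1\le c_*\min(L,n/s'),\qquad x\le c_*\Psi(m)/m. \tag{15}$$
Take $s'$ disjoint blocks in $\{2,\dots,p\}$, each of size $\lfloor(p-1)/s'\rfloor\ge p/(4s')$. Independently in each block, choose a uniform index $l$ and a uniform set of $m-1$ classes from $\{2,\dots,K\}$. Put $\beta_{1,l}=\pm\sqrt{x_1/(2n)}$, and put $\beta_{k,l}=\pm\sqrt{x/(2n)}$ in the chosen classes. All signs are independent and uniform, and all other coordinates are zero. Define
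$$\Theta_k=(I-\beta_ke_1^\top)^\top(I-\beta_ke_1^\top)=I-\beta_ke_1^\top-e_1\beta_k^\top+\|\beta_k\|^2e_1e_1^\top. \tag{16}$$
Since $\|\beta_k\|^2\le c_*/2$, condition (A.3) holds for small $c_*$. The union graph is a star of degree at most $s'$, and each edge occurs in at most $m$ classes. Let $P_1$ be the resulting mixture law of the data, and let $P_0$ be the law with every $\Theta_k=I$.

*Step 2. Bound the total variation distance.* Let $y_k\in\mathbb R^n$ collect the observations of variable 1 in class $k$. These vectors are independent standard Gaussians under every model considered. A chi-square tail bound gives
$$\mathbb P\big(\max_k\|y_k\|^2>2n\big)\le Ke^{-n/7}\le\tfrac14.$$
Condition on values with $\max_k\|y_k\|^2\le2n$. Given $\beta$, the other data columns are independent with laws $N(\beta_{k,l}y_k,I_n)$. With $\beta'$ an independent copy of $\beta$, the conditional chi-square divergence satisfies
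$$1+\chi^2=\mathbb E\exp\Big(\sum_k\|y_k\|^2\beta_k^\top\beta_k'\Big)\le\Big(1+\frac{4s'\Lambda}p\Big)^{s'},\qquad \Lambda=\cosh(x_1)\,\mathbb E(\cosh x)^{N_\cap}.$$
Here $N_\cap$ is the overlap of two independent uniform $(m-1)$-subsets of $K-1$ elements.

Put $z=\sqrt{KL}/m$. By (15), either $x\le2c_*L/m$ or $x\le2c_*\log(1+z)$. In the first case, $\mathbb E(\cosh x)^{N_\cap}\le e^{mx}\le e^{2c_*L}$. In the second case, convexity gives
$$\cosh x-1\le2c_*\{\cosh\log(1+z)-1\}\le c_*z^2.$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb E(\cosh x)^{N_\cap}\le\exp\Big\{\frac{m^2}K(\cosh x-1)\Big\}\le e^{c_*L}.$$
In both cases $\Lambda\le(pK)^{3c_*}$. Therefore $1+\chi^2\le\exp\{4(pK)^{-a/2}\}\le5/4$ for $p\ge C$, and
$$\mathrm{TV}(P_0,P_1)\le\tfrac14+\tfrac12\sqrt{\tfrac14}=\tfrac12.$$
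Consequently, if all alternatives lie in $\mathcal G$ at distance at least $2\epsilon$ from the null, every estimator has error at least $\epsilon$ with probability at least $1/4$ under some model in $\mathcal G$.

*Step 3. Choose the signal levels.* First take
$$s'=s,\qquad x_1=c_*\min\Big\{L,\frac{\Psi(m)}\mu,\frac ns\Big\},\qquad x=\min\Big\{x_1,\frac{c_*\Psi(m)}m\Big\}.$$
Then $x_1+(m-1)x\ge mx\ge\mu x_1$, so $d_\mu=0$ and the alternatives belong to $\mathcal G$. Their $(1,1)$ entries show that their distance from the null is at least $sx_1/(2n)$ in $\|\cdot\|_\infty$ and at least $smx/(2nK)$ in $\|\cdot\|_{\rm av}$. The inequalities $\Psi(m)\le3mL$, $\mu\le m$ and $s\Psi(m)\le mn$ give $mx\ge c_*\Psi(m)/3$. We obtain the last term of $r_\infty$, truncated at one, and the last term of $r_{\rm av}$.

If $d_0\ge1$, take instead $s'=d_0$, $x=0$ and $x_1=c_*\min(L,n/d_0)$. These alternatives have $d_\mu\le d_0$ and give the lower bound $c\min(1,d_0L/n)$.

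For classwise estimators, use this last construction with $s$ in place of $d_0$, and copy $\Theta_1$ into classes $2,\dots,m$. The alternatives then have $d_\mu=0$, while the law of the data in class 1 is unchanged. Hence the lower bound $c\min(1,sL/n)$ applies to $\check\Theta_1$.

*Step 4. Obtain the parametric terms.* Diagonal collections with entries in $\{1,1\pm\epsilon\}$ lie in $\mathcal G$ for small $\epsilon$. Each perturbed entry contributes at most $n\epsilon^2$ to the Kullback–Leibler divergence from $P_0$.

For the $\ell_\infty$ norm, raise one of the $pK$ diagonal entries by $\epsilon$. These hypotheses are $\epsilon$-separated. Take $\epsilon=c\min(1,\sqrt{L/n})$.

For the averaged norm, take at least $e^{K/8}$ vectors $\omega\in\{\pm1\}^K$ with pairwise Hamming distances exceeding $K/4$. They exist by greedy packing and Hoeffding's inequality. For each such $\omega$ and each $i$, set $\theta_{k,ii}=1+\epsilon\omega_k$ for all $k$. These hypotheses are $\epsilon/2$-separated, and the logarithm of their number is at least $\log p+K/8\ge(K+L)/16$. Take $\epsilon=c\sqrt{(K+L)/(nK)}$, which is small because $L\le\Psi(m)\le nK$.

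In both cases, for small $c$, each divergence is at most a quarter of the logarithm of the number of hypotheses. Fano's inequality gives error probability at least $1/4$. Taking the largest of the lower bounds from Steps 3 and 4 completes the proof. ∎

**Remark.** The obstruction also occurs off the diagonal. For $m=\mu=K$ and $s\ge2$, take $s'=s-1$, place the blocks in $\{3,\dots,p\}$, and replace $e_1$ in (16) by $(e_1+e_2)/\sqrt2$. With the first signal levels of Step 3 we have $x=x_1$, so the alternatives lie in $\mathcal G$. The same argument applies to $\theta_{k,12}=\|\beta_k\|^2/2$.

## Appendix B. Other Proofs

### B.1 Restricted Columns

**Lemma 6.** *Assume (A.3). Fix $k$ and $i\in A$, and write $\theta=\Theta^0_ke_i$, $g=g_{k,i}(A)$ and $v=v_{k,i}(A)$. For all $B,D\subseteq[p]$:*

*(a) $g_A=0$, $\|g\|^2\le Mv$ and $\|\theta_{A^c}\|^2\le Mv$;*

*(b) $v_{k,i}(A\cup B)\le v-\|g_B\|^2/M$;*

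*(c) $v\le2M(\|g_D\|^2+\|\theta_{(A\cup D)^c}\|^2)$;*

*(d) $|\theta^0_{k,ij}-(u_{k,i}(A))_j|\le\sqrt{v_{k,i}(A)v_{k,j}(A)}$ for $j\in A$.*

**Proof.** The vector $u=u_{k,i}(A)$ solves the normal equations $g_A=0$, so it attains the minimum defining $v$. With $\Delta_i=\theta-u$, we have $g=\Sigma_k\Delta_i$, $v=\Delta_i^\top\Sigma_k\Delta_i$ and $(\Delta_i)_{A^c}=\theta_{A^c}$. This gives (a).

For (b), evaluate the objective at $u+g_B/M$, with $g_B$ padded by zeros. For (c), part (a) gives
$$v=g_{A^c}^\top\theta_{A^c}\le\sqrt{Mv}\,\big(\|g_D\|+\|\theta_{(A\cup D)^c}\|\big).$$
For (d), note that $g$ is orthogonal to $u_{k,j}(A)$. Thus $\Delta_i^\top\Sigma_k\Delta_j=\Delta_i^\top\Sigma_k\Theta_k^0e_j=(\Delta_i)_j$, and the Cauchy–Schwarz inequality applies. ∎

### B.2 Bias and Fluctuation

Put $\delta_*=0$ under (A.1) and $\delta_*=(nTKp^2)^{-1}$ under (A.2).

**Lemma 7.** *Assume (A.3) and one of the tail conditions. Let $c_1$ be sufficiently small and $C_1$ sufficiently large. Suppose that $b\ge1$, that $A\ni i$ is fixed with $|A|\le6bT$, and that $n/(80T)\le N\le n$. Let $\varepsilon$ be the error of one coordinate of (3) or (4), relative to $u_{k,i}(A)$ or $g_{k,i}(A)$. There is a function $\tilde\varepsilon$ of $\varepsilon$ such that*
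$$\mathbb P(\tilde\varepsilon\ne\varepsilon)\le C\delta_*,\qquad |\mathbb E\tilde\varepsilon|\le\frac C{\sqrt{nK}},\qquad \mathbb Ee^{\tau(\tilde\varepsilon-\mathbb E\tilde\varepsilon)}\le e^{C_1^2\tau^2/(2N)}\quad(\tau\in\mathbb R).$$

**Proof.** We drop the class index and write $u=u_{k,i}(A)$.

*Step 1. A bound for one batch.* Every batch used in (3) or (4) has size $n'\ge n/(320T^2)$. Since $|A|+\log(nK)\le7bT$, the ratio $n'/(|A|+\log(nK))$ is as large as we wish when $c_1$ is small.

Let $S$ be the second-moment matrix of such a batch. Fix a unit vector $f$ and an orthogonal projection $P$ of rank $\ell\ge1$. We claim that, for $x\ge1$,
$$\mathbb P\Big\{\|P(S-\Sigma)f\|>C\Big(\sqrt{\frac{\ell+x}{n'}}+\frac{\ell+x}{n'}\Big)\Big\}\le e^{-x}+\frac{C\delta_*}T. \tag{17}$$
Under (A.1), this is Bernstein's inequality for products of sub-Gaussian variables, combined with a $1/2$-net of size $5^\ell$ in the unit sphere of the range of $P$.

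Under (A.2), we use the Fuk–Nagaev inequality of Einmahl and Li (2008). For independent centered random vectors $X_j$, $r>2$ and $y>0$, it states that
$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge2\,\mathbb E\Big\|\sum X_j\Big\|+y\Big)\le e^{-y^2/(3W)}+C_ry^{-r}\sum\mathbb E\|X_j\|^r,$$
where $W=\sup_{\|z\|\le1}\sum\mathbb E(z^\top X_j)^2$. Take $r=q/2$ and let the $X_j$ be copies of $P(YY^\top-\Sigma)f$. The Cauchy–Schwarz and Minkowski inequalities give
$$W\le Cn',\qquad \mathbb E\|X_j\|^r\le C\ell^{r/2},\qquad \mathbb E\Big\|\sum X_j\Big\|\le C\sqrt{n'\ell}.$$
With $y=C\sqrt{n'(\ell+x)}$, the polynomial term is at most $C(n')^{1-q/4}$. Since $q>8+8\kappa$ and $T\le C\log n$, this is at most $Cn^{-1-2\kappa}/T^2\le C\delta_*/T$. This proves (17).

*Step 2. Expand the iteration.* Let $J=I-\Sigma_{AA}/M$, whose spectral norm is at most $\gamma=1-M^{-2}$. Let $z_t=(\Sigma-S_t)_{AA}u^{(t-1)}$, and let $\zeta_t$ be the displacement caused by $\Pi$ in step $t$. Because $\|Ju^{(t-1)}+e_i/M\|\le2M-1/M$, we have
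$$\|\zeta_t\|\le(\|z_t\|-1)_+/M.$$
Since $u=Ju+e_i/M$,
$$\hat u-u=-J^{T}u+\sum_{t=1}^TJ^{T-t}(z_t/M+\zeta_t). \tag{18}$$
The first term has norm at most $M\gamma^T\le M/(nK)$. Similarly, as $|(\Sigma\hat u)_l|\le2M^2$,
$$\hat g_l-g_l=-e_l^\top\Sigma(\hat u-u)+z'+\zeta',\qquad z'=e_l^\top(\Sigma-S')\hat u,\quad|\zeta'|\le(|z'|-1)_+. \tag{19}$$
Each sample matrix is independent of the vector it multiplies, and that vector has norm at most $2M$. We may therefore apply (17) conditionally.

*Step 3. Bound the mean.* We have $\mathbb Ez_t=0$ and $\mathbb E\|z_t\|^2\le C|A|/n'\le C$. By (17) with $x=\log(nK)$, we also have $\mathbb P(\|z_t\|>1)\le C/(nK)$. The Cauchy–Schwarz inequality gives $\mathbb E\|\zeta_t\|\le C/\sqrt{nK}$. The same bounds hold for $z'$ and $\zeta'$. Summing the geometric series in (18), and using (19), gives $|\mathbb E\varepsilon|\le C/\sqrt{nK}$.

*Step 4. Bound the tails.* Fix $x\ge1$ and $f\in\mathbb R^A$ with $\|f\|\le M$. Batch $t$ has at least $N/(8h_t^2)$ observations. Apply (17) at level $x+h_t$, once with rank one in the direction $J^{T-t}f$ and once with rank $|A|$. In the second application, the terms involving $|A|$ contribute at most one to $\|z_t\|$. Thus, for all $t$,
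$$|f^\top J^{T-t}z_t|+|f^\top J^{T-t}\zeta_t|\le C\gamma^{h_t-1}h_t^3\Big(\sqrt{\frac xN}+\frac xN\Big),$$
except with probability $2e^{-x}+C\delta_*$. Sum over $t$, and apply (17) once more to $z'$. Since $\varepsilon$ is bounded by a constant, the term $x/N$ can be absorbed, and
$$\mathbb P\big(|\varepsilon|>C_2\sqrt{x/N}\big)\le3e^{-x}+C\delta_*,\qquad x\ge1.$$

Under (A.1), put $\tilde\varepsilon=\varepsilon$. Under (A.2), put $\tilde\varepsilon=\varepsilon\,\mathbf 1\{|\varepsilon|\le C_2\sqrt{\log(1/\delta_*)/N}\}$. In either case $\mathbb P(\tilde\varepsilon\ne\varepsilon)\le C\delta_*$, and the mean changes by at most $C\delta_*$. Moreover $\mathbb P(|\tilde\varepsilon|>C_2\sqrt{x/N})\le Ce^{-x}$ for every $x\ge1$. This sub-Gaussian tail bound implies the stated bound on the centered moment generating function. ∎

### B.3 The Group Score

**Lemma 8.** *Let $|\mathcal K|\le K$. Let $Z_k^{(j)}$, $k\in\mathcal K$, $j=1,2,3$, be independent, with $\mathbb Ee^{\tau(Z_k^{(j)}-\nu_k)}\le e^{\tau^2/2}$ for all real $\tau$. Put $F_r=\sum_kZ_k^{(1)}Z_k^{(2)}\mathbf 1\{|Z_k^{(3)}|\ge\lambda_r\}$. For $r\in[K]$ and $y\ge1$, with probability at least $1-2e^{-yL}$,*
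$$\frac18\sum_k\nu_k^2\,\mathbf 1\{|\nu_k|\ge2\lambda_r\}-12y\Psi(r)\le F_r\le3\sum_k\nu_k^2+12y\Psi(r).$$

**Proof.** Write $\lambda=\lambda_r$, which is either zero or at least two, and put $\pi_0=2e^{-\lambda^2/8}$. Fix $k$ and drop it from the notation. Let $W=Z^{(1)}Z^{(2)}$, $I=\mathbf 1\{|Z^{(3)}|\ge\lambda\}$ and $\pi=\mathbb EI$. If $|\nu|<1$, then $\pi\le\pi_0$.

Let $G,G'$ be independent standard Gaussians. Applying the moment generating function bound to one factor at a time gives, for $|\tau|\le1/2$,
$$\mathbb Ee^{\tau W}\le\mathbb Ee^{\tau(\nu+G)(\nu+G')}=\frac{e^{\tau\nu^2/(1-\tau)}}{\sqrt{1-\tau^2}}\le\exp\Big(\tau^2+\frac{\tau\nu^2}{1-\tau}\Big).$$
Now let $0<\tau\le1/2$. For the upper tail,
$$\mathbb Ee^{\tau WI}\le\exp(2\tau\nu^2+2\pi\tau^2)\le\exp(3\tau\nu^2+2\pi_0\tau^2), \tag{20}$$
where the last step uses $2\pi\tau^2\le\tau\nu^2$ when $|\nu|\ge1$.

For the lower tail, $\mathbb Ee^{-\tau WI}\le1-\pi+\pi e^{\tau^2-2\tau\nu^2/3}$. We claim that
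$$\mathbb Ee^{-\tau WI}\le\exp\Big(2\pi_0\tau^2-\frac{\tau\nu^2}8\mathbf 1\{|\nu|\ge2\lambda\}\Big). \tag{21}$$
For $\lambda=0$ this is immediate. Suppose that $\lambda\ge2$. If $|\nu|<1$, use $\pi\le\pi_0$. If $1\le|\nu|<2\lambda$, the expectation is at most one. If $|\nu|\ge2\lambda$, then $1-\pi\le e^{-\nu^2/8}$ and $\nu^2\ge16$, so Jensen's inequality gives
$$\mathbb Ee^{-\tau WI}\le e^{\tau^2}\big(\mathbb Ee^{-\nu^2I/3}\big)^{2\tau}\le e^{\tau^2}\big(2e^{-\nu^2/8}\big)^{2\tau}\le e^{-\tau\nu^2/8}.$$

Multiply (20) and (21) over $k$, and apply Chernoff's bound with $\tau=\min\{1/2,\sqrt{yL/(2K\pi_0)}\}$. Each of the two inequalities in the lemma then holds, except with probability $e^{-yL}$, with the deviation term
$$4yL+4e^{-\lambda^2/16}\sqrt{KyL}.$$
It remains to check that $e^{-\lambda^2/16}\sqrt{KL}\le2\Psi(r)$. If $r<\sqrt{KL}$, the left side is at most $r$, and $\Psi(r)\ge r\log2$. Otherwise, $\log(1+z)\ge z\log2$ on $[0,1]$ gives $\Psi(r)\ge\sqrt{KL}\log2$. ∎

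### B.4 The Tail Conditions

Take $K=1$, $d\ge2$ and $f=(d-1)^{-1/2}\sum_{l=2}^de_l$. Let
$$Y=G+(f^\top G)e_1+\xi\sum_{l=2}^de_l,$$
where $G\sim N(0,I_p)$ and $\xi$ is independent of $G$ and symmetric on $\{0,\pm1\}$. Let $\mathbb P(\xi\ne0)=t/(d-1)$ with $t\in[1/4,1/2]$. The coordinates of $Y$ are uniformly sub-Gaussian. The covariance is $\left(\begin{smallmatrix}2&1\\1&1+t\end{smallmatrix}\right)$ on the span of $e_1,f$ and the identity on its complement. Thus (A.3) holds with $M=3$, the column sparsity is at most $d$, and $\theta_{11}=(1+t)/(1+2t)$.

The Kullback–Leibler divergence between samples at $t$ and $t'$ is at most $Cn(t-t')^2/d$, even if $\xi$ is observed. Le Cam's method gives a worst-case error of order at least $\min(1,\sqrt{d/n})$. This exceeds the bound in Theorem 1(i) when $\log p\ll d\ll n/\log^2p$.
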